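\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathsf{TV}}}
\newcommand{\cf}[1]{\|#1\|_{\mathsf{CF}}}
\newcommand{\pj}[1]{\|#1\|_{\mathsf{proj}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limits of Characteristic Function Lower Bounds on the Total Variation Distance Between Gaussian Location Mixtures in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total variation distance between Gaussian mixtures can be bounded from below by projecting to a line and comparing characteristic functions. We determine how much this method loses on mixtures of $k$ Gaussians with a shared covariance matrix and arbitrary means and weights, up to constants that depend only on the dimension $d$. The worst-case loss is a factor of $\Theta(\sqrt{k\log k})$ for $d=1$ and $\Theta(k)$ for each fixed $d\ge2$. We also find the order of the loss among pairs at distance at least $\delta$, for every $\delta\le1/10$. For $d\ge3$, the projection step alone can lose a factor of $\Omega(k)$, even if the direction is optimal and the one-dimensional distance is computed exactly. All of our examples have equal weights.
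\end{abstract}

\section{Introduction}

Fix a positive definite matrix $\Sigma\in\R^{d\times d}$. A $k$-component Gaussian location mixture is a distribution $f=\sum_{j=1}^k w_j\,\mathcal N(\mu_j,\Sigma)$ with means $\mu_j\in\R^d$ and nonnegative weights $w_j$ that sum to one. We call it \emph{equally weighted} if every $w_j$ is $1/k$. Identifying distributions with their densities, we write the total variation (TV) distance as
\[
\tv{f-f'}\triangleq\frac12\int_{\R^d}|f(y)-f'(y)|\,dy .
\]
This distance determines the error of the best test between $f$ and $f'$. Lower bounds on it are what turn a density estimate into a guarantee on the parameters.

Davies, Mazumdar, Pal, and Rashtchian~\cite{DMPR} proved closed-form lower bounds for two equally weighted components. Their argument has two steps. It first replaces $f$ by the law $f^u$ of $\ip{u}{X}$, where $X\sim f$ and $u$ is a well-chosen direction. It then evaluates the characteristic function $C_f(t)=\mathbb E\,e^{i\ip tX}$ at one frequency in that direction. The most that these steps can certify is measured by
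\[
\pj{f-f'}\triangleq\sup_{|u|=1}\tv{f^u-f'^u}
\qquad\text{and}\qquad
\cf{f-f'}\triangleq\sup_{t\in\R^d}|C_f(t)-C_{f'}(t)| ,
\]
which satisfy
\begin{equation}\label{eq:chain}
\tv{f-f'}\ \ge\ \pj{f-f'}\ \ge\ \tfrac12\cf{f-f'} .
\end{equation}
The authors of~\cite{DMPR} ask for an extension of their results to $k$ components. A bound proved through Eq.~\eqref{eq:chain} can be no tighter than Eq.~\eqref{eq:chain} itself, however carefully the direction and the frequency are chosen.

We find the worst-case ratio between the two ends of Eq.~\eqref{eq:chain} in every fixed dimension. Well-separated means with pseudorandom signs give a ratio of order $\sqrt k$, and one might expect this to be the truth. It is not the truth in any dimension. On the line there is an extra factor of $\sqrt{\log k}$, and already in the plane the ratio is linear in $k$.

\subsection{Results}

The three distances in Eq.~\eqref{eq:chain} are invariant under invertible linear maps, so we take $\Sigma=I$ throughout. Let $\F_{k,d}$ be the set of $k$-component location mixtures on $\R^d$. We assume no bound on the means, no separation, and no lower bound on the weights. Our first theorem treats the line.

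\begin{thm}\label{thm:one}
Let $k\ge2$ and $0<\delta\le1/10$, and set
\[
L_1(k,\delta)=\sqrt{k\,\log\min\big(k,\log(1/\delta)\big)} .
\]
\begin{enumerate}
\item[(a)] All $f,f'\in\F_{k,1}$ with $\tv{f-f'}\ge\delta$ satisfy $\tv{f-f'}\le O(L_1(k,\delta))\cdot\cf{f-f'}$.
\item[(b)] There are equally weighted $f,f'\in\F_{k,1}$ with $\tv{f-f'}\ge\delta$ and
$\tv{f-f'}\ge\Omega(L_1(k,\delta))\cdot\cf{f-f'}$.
\end{enumerate}
\end{thm}

In higher dimensions the answer has a different form.

\begin{thm}\label{thm:high}
Let $d\ge2$, $k\ge2$ and $0<\delta\le1/10$, and set
\[
L_d(k,\delta)=\min\big(k,\ \sqrt k\,\log^{d/4}(1/\delta)\big).
\]
\begin{enumerate}
\item[(a)] All $f,f'\in\F_{k,d}$ satisfy $\tv{f-f'}\le2^dk\,\cf{f-f'}$. If $\tv{f-f'}\ge\delta$, then also
$\tv{f-f'}\le O_d(L_d(k,\delta))\cdot\cf{f-f'}$.
\item[(b)] There are equally weighted $f,f'\in\F_{k,d}$ with $\tv{f-f'}\ge\delta$ and
$\tv{f-f'}\ge\Omega_d(L_d(k,\delta))\cdot\cf{f-f'}$.
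\end{enumerate}
\end{thm}

One could hope to avoid the linear loss by keeping the projection and using a better one-dimensional bound. The next theorem rules this out in three or more dimensions.

\begin{thm}\label{thm:proj}
Let $k\ge2$. For every $d\ge3$, there are distinct equally weighted $f,f'\in\F_{k,d}$ with
\[
\tv{f-f'}\ge\Omega(k)\cdot\pj{f-f'} .
\]
For $d=2$, the same statement holds with $\Omega(k^{3/4})$ in place of $\Omega(k)$.
\end{thm}

Letting $\delta\to0$ and using Eq.~\eqref{eq:chain}, we obtain the following worst-case ratios over distinct $f,f'\in\F_{k,d}$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & fixed $d\ge3$\\
\midrule
$\tv{f-f'}/\cf{f-f'}$ & $\Theta(\sqrt{k\log k})$ & $\Theta(k)$ & $\Theta_d(k)$\\
$\tv{f-f'}/\pj{f-f'}$ & $1$ & $\Omega(k^{3/4})$ and $O(k)$ & $\Theta_d(k)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

Devroye, Mehrabian, and Reddad~\cite{DMR} give tight closed-form bounds for single Gaussians. Krishnamurthy, Mazumdar, McGregor, and Pal~\cite{KMMP} use characteristic functions to separate $k$-component mixtures whose means lie on a lattice, and~\cite{DMPR} removes the lattice assumption for $k=2$. Both papers use the inequality $\tv{f-f'}\ge\frac12\cf{f-f'}$ without a general converse.

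Several comparisons between distances are known when the means are bounded. Doss, Wu, Yang, and Zhou~\cite{DWYZ} show that the Hellinger distance is then equivalent to the distance between the first $2k-1$ moment tensors, with constants that depend on $k$ and the radius. Nguyen, Le, Rinaldo, and Ho~\cite{NLRH} bound the Hellinger distance from below by Wasserstein distances between the mixing measures, with explicit dependence on separation and weights. For compactly supported mixing measures, Jia, Polyanskiy, and Wu~\cite{JPW} compare the TV and $L^2$ distances, and Jung and Gao~\cite{JG} find the sharp relation between the TV and Hellinger distances. The closest analogue of Theorem~\ref{thm:proj} that we know is \cite[Lemma 3.1]{DWYZ}. It says that the best projection preserves the $W_1$ distance between $k$-atomic measures up to a factor of $k^2\sqrt d$. We know of no earlier determination of the growth in $k$ of either ratio in the table, apart from the trivial entry.

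Pairs of mixtures that are extremely close in TV distance were constructed by Moitra and Valiant~\cite{MV} and, through interpolation, by Anderson et al.~\cite{ABGRV}. We also use interpolation. Our task is to prescribe the shape of $f-f'$, so that one of its norms is much larger than another.

Some ideas in our proofs come from elsewhere. The proof of Theorem~\ref{thm:high}(a) is a short instance of a classical principle: Schatten norms of a Hankel form on Fock space are comparable to $L^p$ norms of its symbol (Janson, Peetre, and Rochberg~\cite{JPR}). The main content of that theorem is part (b). Erd\'elyi, Musco, and Musco~\cite[Theorem 1]{EMM} show that a combination of $k$ Gaussian translates on the line essentially has bandwidth $O(\sqrt k)$. Theorem~\ref{thm:one}(a) needs a local form of this fact, in which the bandwidth varies with position. It is governed by a sum of inverse squared distances to the means. Such sums appear in the study of completeness of Gaussian translates~\cite{Zalik,Ascensi}, and their level sets appear in Biane's work on free convolution~\cite{Biane}. We also use the Rudin--Shapiro polynomials~\cite{Rudin}.

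\subsection{Scope of the bounds}

The examples with the largest loss have very small TV distance, and part (a) of each of the first two theorems shows that this is unavoidable. For fixed $d\ge2$, a loss of order $k$ forces $\tv{f-f'}\le\exp(-\Omega(k^{2/d}))$ for large $k$. At constant distance $\delta$, the loss is $\Theta_{d,\delta}(\sqrt k)$ in every dimension.

If all the means lie in an affine subspace, then $f$ and $f'$ share a Gaussian factor in the orthogonal directions, and $d$ may be replaced by the dimension of the subspace. For $k=2$ we may therefore take $d=3$, which gives $\tv{f-f'}\le16\,\cf{f-f'}$. So the method of~\cite{DMPR} loses only a constant factor in the setting of that paper, and the obstruction appears as $k$ grows.

The shared variance is needed in Theorem~\ref{thm:one}(a). Let $h_j=\mathcal N(2^j,4^j)-\mathcal N(-2^j,4^j)$. Its Fourier transform has modulus $2|\sin(2^jt)|e^{-4^jt^2/2}$, and the sum of these moduli over $j$ is bounded uniformly in $t$. Averaging distant translates of $h_1,\dots,h_k$ gives a pair with $\tv{f-f'}=\Omega(1)$ and $\cf{f-f'}=O(1/k)$.

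\subsection{Preliminaries}

Constants hidden by $O,\Omega,\Theta$ are absolute, except for the dependence shown in a subscript. We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\CC^d$, and $\varphi$ for the standard Gaussian density on $\R^d$. For $h\in L^1(\R^d)$, let $\widehat h(t)=\int e^{i\ip ty}h(y)\,dy$, and let $h^u$ be the marginal of $h$ along a unit vector $u$. Then $\widehat{h^u}(r)=\widehat h(ru)$, so
\[
\|\widehat h\|_\infty\le\sup_{|u|=1}\|h^u\|_1\le\|h\|_1 .
\]
Taking $h=f-f'$ gives Eq.~\eqref{eq:chain}.

A family of points $p_j\in\R^m$ is \emph{separated} if $|p_j-p_l|\ge1$ for all $j\ne l$. A unit cube contains $O_m(1)$ points of such a family. Hence, for every $c>0$,
\begin{equation}\label{eq:sum}
\sup_{t\in\R^m}\ \sum_j e^{-c|t-p_j|^2}=O_{m,c}(1).
\end{equation}

\paragraph{Organization.} Section~\ref{sec:overview} outlines the arguments. Section~\ref{sec:packets} develops the tools shared by all of our examples. Section~\ref{sec:one} proves Theorem~\ref{thm:one}, and Section~\ref{sec:high} proves Theorems~\ref{thm:high} and~\ref{thm:proj}. Two lemmas are proved in Appendix~\ref{app}.

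\section{Technical Overview}\label{sec:overview}

The examples come from Gaussians with complex means. After normalization, the Gaussian with mean $x+i\xi$ is a wave packet: it is concentrated near the position $x$, and its Fourier transform is concentrated near $-\xi$. A sum of $M$ packets with separated positions and separated frequencies can have $L^1$ norm $\Omega(M)$, while its Fourier transform stays bounded. We therefore ask how many packets can be made from $k$ real means.

A single packet of frequency $T$ costs about $T^2$ real means. However, if these means lie on an analytic curve of size $T$, then the same means reproduce every packet on a piece of the complexified curve. This piece has two real dimensions and has room for $T^2$ packets. On the line, only $T$ of them can have separated frequencies. On a parabola in the plane, all $T^2$ can. On the curve $(w,w^2,w^3)$, even the directions of the frequencies are separated, and so any one projection sees only $O(1)$ packets.

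The delicate upper bound is the one on the line. We show that $f-f'$ has a local bandwidth $b(x)$ with $\int b(x)\,dx=O(k)$, wherever the means are. A bound on the characteristic function limits the energy at each frequency. The Cauchy--Schwarz inequality, with weight $1/|\xi|$ on the frequencies, combines these two facts. The integral of this weight produces the factor $\sqrt{\log k}$. The matching example spends equally many components on each of $\Theta(\log k)$ dyadic frequency bands.

\section{Building Mixtures from Wave Packets}\label{sec:packets}

For $z=x+i\xi$ with $x,\xi\in\R^d$, the \emph{wave packet} with position $x$ and frequency $\xi$ is
\[
W_z(y)=\varphi(y-x)\,e^{i\ip{\xi}{y-x}} .
\]
It has $\|W_z\|_1=1$, and
\begin{equation}\label{eq:packet}
\widehat{W_z}(t)=e^{i\ip tx}e^{-|t+\xi|^2/2},
\qquad
\|W_z^u\|_1=e^{-\dist(\xi,\R u)^2/2}.
\end{equation}
For the second identity, put $t=ru$ in the first. This shows that $W_z^u$ is $e^{-\dist(\xi,\R u)^2/2}$ times a one-dimensional packet. The Fourier transform of $\re W_z$ is bounded by $\frac12(e^{-|t+\xi|^2/2}+e^{-|t-\xi|^2/2})$. So Eq.~\eqref{eq:sum} gives
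\begin{equation}\label{eq:flat}
\sup_t\sum_j\big|\widehat{\re W_{z_j}}(t)\big|=O_d(1)
\qquad\text{whenever the frequencies $\im z_j$ are separated.}
\end{equation}

\begin{defn}
An \emph{$n$-block} is a function $D(y)=\sum_{m=1}^n\big(\varphi(y-a_m)-\varphi(y-a_m')\big)$ with $a_m,a_m'\in\R^d$.
\end{defn}

Translates and negatives of $n$-blocks are $n$-blocks, and sizes add when blocks are added. By appending terms with $a_m=a_m'$, we see that for every $k\ge n$ the function $D/k$ is a difference of two equally weighted members of $\F_{k,d}$.

The following lemma is our main tool. It says that $O(T^2)$ real means suffice for $T^2$ packets on one curve.

\begin{lemma}\label{lem:realize}
Let $A,T\ge1$ and $n=\lceil A^2T^2\rceil$. Let $\gamma:\CC\to\CC^d$ be entire, with $\gamma(\R)\subseteq\R^d$ and $|\gamma(w)|\le A$ for $|w|\le10$. Let $w_1,\dots,w_M$ be $M\le T^2$ points with $|w_j|\le3$ and $|\im\gamma(w_j)|\ge1$, and let
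\[
h=\sum_{j=1}^M\sigma_j\re W_{T\gamma(w_j)},\qquad\sigma_j\in\{-1,1\}.
\]
Then, for every $0<\eps\le e^{-10n}$, there is an $n$-block $D$ with $\|D/\eps-h\|_1\le7T^2e^{-T^2/2}$.
\end{lemma}

The proof uses polynomial interpolation and appears in Appendix~\ref{app}. The next lemma chooses the signs.

\begin{lemma}\label{lem:signs}
If the positions of $z_1,\dots,z_M\in\CC^d$ are separated, then there are signs $\sigma_j$ such that $\|\sum_j\sigma_j\re W_{z_j}\|_1=\Omega_d(M)$.
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. By Jensen's inequality conditional on $\sigma_l$, we have $\mathbb E|\sum_j\sigma_j\re W_{z_j}(y)|\ge|\re W_{z_l}(y)|$ for all $y$ and $l$. The open balls of radius $1/2$ around the positions are disjoint. Hence the expected norm is at least $\sum_l I(\im z_l)$, where
\[
I(\xi)=\int_{|y|<1/2}\varphi(y)\cos^2\ip\xi y\,dy .
\]
The function $I$ is continuous and positive. By the Riemann--Lebesgue lemma, it has a positive limit as $|\xi|\to\infty$. Thus $\inf I>0$.
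\end{proof}

We combine blocks by placing them far from each other.

\begin{lemma}\label{lem:translate}
(i) Given $h_1,\dots,h_N\in L^1(\R^d)$, there is a sum $H$ of one translate of each such that $\|H\|_1\ge\frac12\sum_j\|h_j\|_1$ and $|\widehat H|\le\sum_j|\widehat{h_j}|$ pointwise.

(ii) Given $h\in L^1(\R^d)$ and a power of two $N$, there is a signed sum $H$ of $N$ translates of $h$ such that $\|H\|_1\ge\frac N2\|h\|_1$ and $|\widehat H|\le\sqrt{2N}\,|\widehat h|$ pointwise.
\end{lemma}

\begin{proof}
Translate the $j$-th function by $(j-1)\lambda$ along the first axis. As $\lambda\to\infty$, the norm of the sum tends to the sum of the norms. Translation preserves the modulus of the Fourier transform, so (i) follows.

For (ii), use the same translations, and take as signs the coefficients of the Rudin--Shapiro polynomial $P_N$. These polynomials are defined by $P_1=Q_1=1$, $P_{2N}=P_N+z^NQ_N$ and $Q_{2N}=P_N-z^NQ_N$. The parallelogram law gives $|P_N|^2+|Q_N|^2=2N$ on the unit circle, and $\widehat H(t)=P_N(e^{i\lambda t_1})\widehat h(t)$.
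\end{proof}

\begin{lemma}\label{lem:mixtures}
Let $D$ be a nonzero $n$-block and let $k\ge n$. There are equally weighted $f,f'\in\F_{k,d}$ with
\[
\tv{f-f'}\ge\frac{\|D\|_1}{8n}
\qquad\text{and}\qquad
\frac{\tv{f-f'}}{\cf{f-f'}}\ge\frac18\sqrt{\frac kn}\cdot\frac{\|D\|_1}{\|\widehat D\|_\infty}.
\]
\end{lemma}

\begin{proof}
Let $N$ be the power of two with $k/2<Nn\le k$. Apply Lemma~\ref{lem:translate}(ii) to $D$, and write the result as $H=k(f-f')$. Then $\tv{f-f'}\ge N\|D\|_1/(4k)$ and $\cf{f-f'}\le\sqrt{2N}\|\widehat D\|_\infty/k$. Both claims follow from $N>k/(2n)$.
\end{proof}

For instance, take the $1$-block $D=\varphi-\varphi(\cdot-a)$, with $|a|$ large enough that $\|D\|_1\ge1$. For all $k$ and $d$, we get an equally weighted pair with
\begin{equation}\label{eq:base}
\tv{f-f'}\ge\tfrac18
\qquad\text{and}\qquad
\tv{f-f'}\ge\tfrac18\sqrt k\,\cf{f-f'} .
\end{equation}

\section{The Loss for 1-Dimensional Mixtures}\label{sec:one}

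\subsection{Proof of Theorem~\ref{thm:one}(a)}

Write $g=f-f'=\sum_{j=1}^nc_j\varphi(\cdot-a_j)$, where $n\le2k$, the $a_j$ and $c_j$ are real, and $\sum_j|c_j|\le2$. Let $\Delta=\|\widehat g\|_\infty$. For $z=x+i\xi\in\CC$, define
\[
B(z)=\sum_jc_je^{-(z-a_j)^2/4}=\sqrt2\int g(y)e^{-(z-y)^2/2}\,dy,
\qquad
G(z)=e^{-\xi^2/2}|B(z)| .
\]
Then $G$ is the modulus of a windowed Fourier transform of $g$:
\[
G(x+i\xi)=\sqrt2\,\Big|\int g(y)e^{-(x-y)^2/2}e^{i\xi y}\,dy\Big| .
\]
Plancherel's theorem, applied in each variable in turn, gives
\begin{align}
\int G(x+i\xi)^2\,d\xi&=4\pi\int g(y)^2e^{-(x-y)^2}\,dy,\label{eq:col}\\
\int G(x+i\xi)^2\,dx&=2\int|\widehat g(t+\xi)|^2e^{-t^2}\,dt\le2\sqrt\pi\,\Delta^2.\label{eq:row}
\end{align}
We measure functions on $\CC$ in the translation-invariant norm
\[
\|H\|_*=\int\Big(\int|H(x+i\xi)|^2\,d\xi\Big)^{1/2}dx .
\]
By Cauchy--Schwarz, $\int|g(y)|e^{-(x-y)^2}dy\le\pi^{1/4}(\int g(y)^2e^{-(x-y)^2}dy)^{1/2}$. Integrating over $x$ and using Eq.~\eqref{eq:col}, we get
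\begin{equation}\label{eq:l1}
\|g\|_1\le\|G\|_* .
\end{equation}
We also have $G(z)\le\sum_j|c_j|e^{-|z-a_j|^2/4}$. Therefore $\|G\|_*$ is finite, and
\begin{equation}\label{eq:tail}
\|G\,\mathbf 1_{|\xi|>T}\|_*=O(e^{-T^2/4})\qquad\text{for }T\ge1 .
\end{equation}

The key step is that half of the norm of $G$ is carried by the region
\[
\Lambda=\Big\{z\in\CC:\ \sum_{j=1}^n\frac1{|z-a_j|^2}>\frac1{20}\Big\},
\]
which is understood to contain the points $a_j$. This region does not depend on the coefficients $c_j$.

\begin{lemma}\label{lem:local}
We have $\|G\|_*\le2\|G\,\mathbf 1_\Lambda\|_*$.
\end{lemma}

\begin{proof}
We begin with the reproducing formula of Fock space, in the form that we need. Let $F$ be entire with $|F(z)|e^{-\xi^2/2}$ bounded, and let $a$ be real. Then
\[
F(a)=\frac1{2\pi}\iint F(z)\,\overline{e^{-(z-a)^2/4}}\,e^{-\xi^2}\,dx\,d\xi .
\]
Indeed, the integrand is bounded by a multiple of $e^{-|z-a|^2/4}$. It equals the entire function $F(z)e^{(z-a)^2/4}$ times $e^{-|z-a|^2/2}$, so the formula follows from the mean value property on circles around $a$. Summing the formula over $a=a_j$ with the real weights $c_j$ yields
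\begin{equation}\label{eq:repro}
\Big|\sum_jc_jF(a_j)\Big|\le\frac1{2\pi}\iint|F(z)|e^{-\xi^2/2}\,G(z)\,dx\,d\xi .
\end{equation}

Fix $\zeta\notin\Lambda$. We construct an entire function that vanishes at all the means and is close to $1$ near $\zeta$. Let $E(v)=(1-v)e^v$ and
\[
Q(z)=\prod_{j=1}^nE\Big(\frac{z-\zeta}{a_j-\zeta}\Big),
\]
so that $Q(a_j)=0$ for every $j$. Since $E'(v)=-ve^v$ and $e^r\le2e^{r^2}$ for real $r$, we have
\[
|E(v)-1|\le\int_0^{|v|}re^r\,dr\le e^{|v|^2}-1 .
\]
The inequality $|\prod_j(1+\alpha_j)-1|\le\prod_j(1+|\alpha_j|)-1$ and the assumption $\zeta\notin\Lambda$ now give
\[
|Q(z)-1|\le e^{|z-\zeta|^2/20}-1 .
\]

Let $\eta=\im\zeta$ and $F(z)=(1-Q(z))\,e^{-(z-\bar\zeta)^2/4-\eta^2/2}$. Expanding the real part of the exponent, we find
\[
|F(z)|e^{-\xi^2/2}=|1-Q(z)|\,e^{-|z-\zeta|^2/4}\le2\pi\kappa(z-\zeta),
\qquad
\kappa(z)\triangleq\frac{e^{-|z|^2/5}-e^{-|z|^2/4}}{2\pi}.
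\]
In particular, Eq.~\eqref{eq:repro} applies to $F$. Its left side equals $e^{-\eta^2/2}|\overline{B(\zeta)}|=G(\zeta)$. We have shown that $G\le\kappa*G$ outside $\Lambda$.

The kernel $\kappa$ is nonnegative and has integral $(5\pi-4\pi)/(2\pi)=1/2$. By Minkowski's inequality,
\[
\|G\|_*\le\|G\,\mathbf 1_\Lambda\|_*+\|\kappa*G\|_*\le\|G\,\mathbf 1_\Lambda\|_*+\tfrac12\|G\|_* .
\]
Since $\|G\|_*$ is finite, the lemma follows.
\end{proof}

Next, we bound the size of $\Lambda$. The proof is a covering argument, given in Appendix~\ref{app}.

\begin{lemma}\label{lem:area}
There is a measurable $b:\R\to[0,\infty]$ with $\int b(x)\,dx=O(n)$ such that every $x+i\xi\in\Lambda$ satisfies
\[
\max(1,|\xi|)\le\min\big(b(x),\sqrt{40n}\big).
\]
\end{lemma}

We can now finish the proof of part (a). Let $T\ge1$. We use Lemma~\ref{lem:area}, then Cauchy--Schwarz in $x$, and then Eq.~\eqref{eq:row}:
\begin{align*}
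\|G\,\mathbf 1_\Lambda\mathbf 1_{|\xi|\le T}\|_*
&\le\int b(x)^{1/2}\Big(\int_{-T}^T\frac{G(x+i\xi)^2}{\max(1,|\xi|)}\,d\xi\Big)^{1/2}dx\\
&\le\Big(\int b(x)\,dx\Big)^{1/2}\Big(\int_{-T}^T\frac{2\sqrt\pi\,\Delta^2}{\max(1,|\xi|)}\,d\xi\Big)^{1/2}
=O\big(\Delta\sqrt{k(1+\log T)}\big).
\end{align*}
Together with Eq.~\eqref{eq:l1} and Lemma~\ref{lem:local}, this gives
\[
2\tv{f-f'}\le O\big(\Delta\sqrt{k(1+\log T)}\big)+2\|G\,\mathbf 1_\Lambda\mathbf 1_{|\xi|>T}\|_* .
\]
If $T=\sqrt{40n}$, the last term vanishes. If $T=C\sqrt{\log(1/\delta)}$ for a large absolute constant $C$, then Eq.~\eqref{eq:tail} bounds the last term by $\delta\le\tv{f-f'}$, and we absorb it into the left side. The smaller of these two choices of $T$ proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:one}(b)}

Let $T$ be a power of two with $T\ge T_0$, where $T_0$ is a large absolute constant, and let $\eps=e^{-1000T^2}$. Let $S$ range over the powers of two in $[\sqrt T,T]$. There are $\Theta(\log T)$ such values. For each one, Lemma~\ref{lem:signs} gives a function
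\[
h_S=\sum_{m=S+1}^{2S}\sigma_m\re W_{m+im}
\qquad\text{with}\qquad\|h_S\|_1=\Omega(S).
\]
Across all $S$, the frequencies are distinct integers. Hence $\sum_S|\widehat{h_S}|=O(1)$ by Eq.~\eqref{eq:flat}.

Apply Lemma~\ref{lem:realize} with $\gamma(w)=w$, $A=10$, and the points $(1+i)m/S$, using $S$ in place of $T$ and $\eps S/T$ in place of $\eps$. We obtain a $100S^2$-block
\[
D_S=\frac{\eps S}{T}(h_S+e_S),\qquad\|e_S\|_1\le7S^2e^{-S^2/2}\le\frac1T .
\]
Now apply Lemma~\ref{lem:translate}(ii) to $D_S$ with $N=(T/S)^2$. The result is a $100T^2$-block $H_S$ with
\[
\|H_S\|_1=\Omega(\eps T)
\qquad\text{and}\qquad
|\widehat{H_S}|\le\sqrt2\,\eps\big(|\widehat{h_S}|+1/T\big).
\]
Combining the $H_S$ by Lemma~\ref{lem:translate}(i), we get an $n$-block $D$ with
\[
n=O(T^2\log T),\qquad\|D\|_1=\Omega(\eps T\log T),\qquad\|\widehat D\|_\infty=O(\eps).
\]
If $k\ge T^3$, then $k\ge n$, and Lemma~\ref{lem:mixtures} gives equally weighted mixtures with
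\[
\tv{f-f'}\ge\Omega(\eps/T)\ge e^{-1001T^2}
\qquad\text{and}\qquad
\frac{\tv{f-f'}}{\cf{f-f'}}=\Omega\big(\sqrt{k\log T}\big).
\]

Choose the largest power of two $T$ with $T^3\le k$ and $1001T^2\le\log(1/\delta)$. If it exists and is at least $T_0$, then $\log T=\Omega(\log\min(k,\log(1/\delta)))$, and we are done. Otherwise $\min(k,\log(1/\delta))=O(1)$, and the pair in Eq.~\eqref{eq:base} suffices.\qed

\section{The Loss for \textit{d}-Dimensional Mixtures}\label{sec:high}

\subsection{Proof of Theorem~\ref{thm:high}(a)}

As before, write $g=f-f'=\sum_{j=1}^nc_j\varphi(\cdot-a_j)$ with $n\le2k$ and $\sum_j|c_j|\le2$, and let $\Delta=\|\widehat g\|_\infty$. The functions $\psi_j=\sqrt{\varphi(\cdot-a_j)}$ are unit vectors in $L^2(\R^d)$. Consider the operator
\[
\rho=\sum_jc_j\psi_j\psi_j^*,
\]
which has rank at most $2k$. If $M$ denotes multiplication by the sign of $g$, then $\operatorname{tr}(M\rho)=\|g\|_1$. Hence $\|g\|_1$ is at most the trace norm $\|\rho\|_{\mathrm{tr}}$.

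The unitary Fourier transform maps $\psi_j$ to $(2/\pi)^{d/4}e^{i\ip p{a_j}-|p|^2}$. In Fourier variables, $\rho$ therefore has the integral kernel
\begin{equation}\label{eq:kernel}
(2/\pi)^{d/2}e^{-|p|^2-|q|^2}\sum_jc_je^{i\ip{p-q}{a_j}}
=(2/\pi)^{d/2}e^{-|p+q|^2/2}\,\widehat g(p-q).
\end{equation}
The modulus of this kernel has integral at most $2^d\Delta$ in either variable. By the Schur test, $\rho$ has operator norm at most $2^d\Delta$. So $\|g\|_1\le2k\cdot2^d\Delta$, which is the first claim.

For the second claim, let $P$ be the orthogonal projection onto the frequencies $|p|\le T$. By Eq.~\eqref{eq:kernel}, the Hilbert--Schmidt norm of $P\rho P$ is $O_d(T^{d/2}\Delta)$. Its rank is at most $2k$, so
\[
\|P\rho P\|_{\mathrm{tr}}=O_d(\sqrt k\,T^{d/2}\Delta).
\]
For the remainder, we have
\[
\|\rho-P\rho P\|_{\mathrm{tr}}\le2\sum_j|c_j|\,\|(I-P)\psi_j\|_2=O_d(e^{-T^2/2}).
\]
For a suitable $T=O_d(\sqrt{\log(1/\delta)})$, this is at most $\delta\le\frac12\|g\|_1$. Thus $\|g\|_1=O_d(\sqrt k\log^{d/4}(1/\delta)\,\Delta)$. Together with the first claim, this proves the second.\qed

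\subsection{Proof of Theorem~\ref{thm:high}(b)}

All remaining examples use the grid of $T^2$ points
\[
\Gamma_T=\Big\{s+i\tau:\ s\in\{\tfrac1T,\tfrac2T,\dots,1\},\ \tau\in\{1+\tfrac1T,1+\tfrac2T,\dots,2\}\Big\},
\]
where $T$ is a positive integer. Its points have modulus at most $3$.

Assume that $T\ge T_0(d)$ for a large constant $T_0(d)$. For each $\lambda\in\{\frac1T,\frac2T,\dots,1\}^{d-2}$, consider the parabola
\[
\gamma_\lambda(w)=(w,\ w^2,\ \lambda w)\in\CC^d .
\]
When $d=2$, there is one parabola and the last entry is absent. For $w=s+i\tau\in\Gamma_T$, the packet at $T\gamma_\lambda(w)$ has position and frequency
\[
x=T(s,\ s^2-\tau^2,\ \lambda s),\qquad\xi=T(\tau,\ 2s\tau,\ \lambda\tau).
\]
For a fixed $\lambda$, the positions are separated. Indeed, the first coordinate separates different values of $s$, and for equal $s$ the second coordinate separates different values of $\tau$. Moreover, all $T^d$ frequencies are separated. Here the first coordinate separates different values of $\tau$, and for equal $\tau$ the other coordinates separate different values of $(s,\lambda)$.

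By Lemma~\ref{lem:signs} and Eq.~\eqref{eq:flat}, we can choose signs so that the functions $h_\lambda=\sum_{w\in\Gamma_T}\pm\re W_{T\gamma_\lambda(w)}$ satisfy
\[
\|h_\lambda\|_1=\Omega_d(T^2)
\qquad\text{and}\qquad
\sum_\lambda|\widehat{h_\lambda}|=O_d(1).
\]
Lemma~\ref{lem:realize} applies to each $\gamma_\lambda$ with $A=100\sqrt d$. Let $n_1=A^2T^2$ and $\eps=e^{-10n_1}$. We get $n_1$-blocks $\eps(h_\lambda+e_\lambda)$ with $\|e_\lambda\|_1\le7T^2e^{-T^2/2}\le T^{-d}$. Combining these $T^{d-2}$ blocks by Lemma~\ref{lem:translate}(i) gives an $n$-block $D$ with
\[
n=O_d(T^d),\qquad\|D\|_1=\Omega_d(\eps T^d),\qquad\|\widehat D\|_\infty=O_d(\eps).
\]
By Lemma~\ref{lem:mixtures}, there is a constant $C_d$ such that, for every $k\ge C_dT^d$, some equally weighted pair satisfies
\[
\tv{f-f'}\ge e^{-C_dT^2}
\qquad\text{and}\qquad
\frac{\tv{f-f'}}{\cf{f-f'}}=\Omega_d\big(\sqrt{kT^d}\big).
\]

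Choose the largest integer $T\ge0$ with $C_dT^d\le k$ and $C_dT^2\le\log(1/\delta)$. If $T\ge T_0(d)$, then $\sqrt{kT^d}=\Omega_d(L_d(k,\delta))$, as required. Otherwise $L_d(k,\delta)=O_d(\sqrt k)$, and the pair in Eq.~\eqref{eq:base} suffices.\qed

\subsection{Proof of Theorem~\ref{thm:proj}}

By Eq.~\eqref{eq:chain}, any distinct pair has ratio at least $1$, so we may assume that $k$ is large. It is also enough to treat $d\in\{2,3\}$. Appending independent standard Gaussian coordinates preserves the TV distance. It does not increase $\pj{f-f'}$, because each new projection is a multiple of an old one plus independent noise.

In each case we fix a curve $\gamma$ that satisfies the hypotheses of Lemma~\ref{lem:realize} on $\Gamma_T$, with an absolute constant $A$, and for which the positions of $T\gamma(\Gamma_T)$ are separated. Take $T=\lfloor\sqrt k/A\rfloor$. By Lemma~\ref{lem:signs}, there are signs such that
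\[
H=\sum_{w\in\Gamma_T}\sigma_wW_{T\gamma(w)}
\]
has $\|\re H\|_1=\Omega(T^2)$. Lemma~\ref{lem:realize} then gives equally weighted $f,f'\in\F_{k,d}$ for which $f-f'$ is a positive multiple of $\re H+e$, where $\|e\|_1\le1$. Consequently,
\begin{equation}\label{eq:projratio}
\frac{\tv{f-f'}}{\pj{f-f'}}\ge\frac{\Omega(T^2)}{1+\sup_{|u|=1}\|H^u\|_1}.
\end{equation}
It remains to choose the curve and bound the marginals of $H$.

\paragraph{Case 1 ($d=3$):} Take $\gamma(w)=(w,w^2,w^3)$. The positions are separated by their first two coordinates, as for the parabola. The frequency at $w=s+i\tau$ is
\[
\xi_w=T\tau\,(1,p_w),\qquad p_w=(2s,\ 3s^2-\tau^2)\in\R^2 .
\]
We have $|p_w|\le5$. The points $Tp_w$ are separated, again by considering first $s$ and then $\tau$.

Write a unit vector as $u=(u_1,u')$ with $u'\in\R^2$. The distance from $(1,p_w)$ to $\R u$ is the norm of the cross product $(1,p_w)\times u$. Up to order and sign, two coordinates of this cross product are those of $u'-u_1p_w$. Since $\tau\ge1$, Eq.~\eqref{eq:packet} gives
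\[
\|H^u\|_1\le\sum_{w\in\Gamma_T}\exp\big(-T^2|u'-u_1p_w|^2/2\big).
\]
If $|u_1|\ge1/10$, each term is at most $\exp(-|Tu'/u_1-Tp_w|^2/200)$, and the sum is $O(1)$ by Eq.~\eqref{eq:sum}. If $|u_1|<1/10$, then $|u'-u_1p_w|\ge0.99-0.5$, and the sum is at most $T^2e^{-T^2/10}=O(1)$. So the ratio in Eq.~\eqref{eq:projratio} is $\Omega(T^2)=\Omega(k)$.

\paragraph{Case 2 ($d=2$):} Take $\gamma(w)=(\cos w,\sin w)$. At $w=s+i\tau$, the position and frequency are
\[
x_w=T\cosh\tau\,(\cos s,\sin s),\qquad\xi_w=T\sinh\tau\,(-\sin s,\cos s),
\]
and $T\le|\xi_w|\le4T$. Both families are separated. Different values of $\tau$ give radii that differ by at least $1$. For equal $\tau$, the distance is at least $2T\sinh(1)\sin(1/(2T))\ge1$.

We have $x_w\perp\xi_w$ and $|x_w|\le2|\xi_w|$. Therefore, for every unit vector $u$ and every $r\in\R$,
\[
|\ip u{x_w}|=\frac{|x_w|}{|\xi_w|}\dist(\xi_w,\R u)\le2|ru+\xi_w| .
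\]
The Fourier transform of $H^u$ is $q(r)=\sum_w\sigma_we^{ir\ip u{x_w}}e^{-|ru+\xi_w|^2/2}$. By the last inequality and Eq.~\eqref{eq:sum},
\[
|q(r)|+|q'(r)|\le\sum_w\big(1+3|ru+\xi_w|\big)e^{-|ru+\xi_w|^2/2}=O\big(e^{-\max(|r|-4T,\,0)^2/8}\big).
\]
Hence $\|q\|_2^2+\|q'\|_2^2=O(T)$. Cauchy--Schwarz and Plancherel's theorem now give
\[
\|H^u\|_1^2\le\pi\int(1+y^2)|H^u(y)|^2\,dy=\tfrac12\big(\|q\|_2^2+\|q'\|_2^2\big)=O(T).
\]
So the ratio in Eq.~\eqref{eq:projratio} is $\Omega(T^{3/2})=\Omega(k^{3/4})$.\qed

\section{Conclusion and Open Questions}

For $k$-component mixtures with a shared covariance in fixed dimension, we determined the order of the largest gap between the TV distance and its characteristic function lower bound. We did so both in the worst case and as a function of the distance. This marks how far the method of~\cite{DMPR} can be extended. A general lower bound that is tight to within $o(\sqrt{k\log k})$ on the line, or $o(k)$ in the plane, cannot rest on a single frequency. In three dimensions, one that is tight to within $o(k)$ cannot rest on a single projection.

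Three questions remain open here. First, the loss from projection alone in the plane lies between $k^{3/4}$ and $k$, and we have no reason to think that either end is correct. Second, our upper bounds have constants that grow with $d$, so they do not determine the loss when the dimension grows with $k$. Third, with unequal variances the loss on the line is at least linear in $k$, and we do not know whether it is at most linear.

\begin{thebibliography}{99}
\bibitem{ABGRV} J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher, and J.~Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. arXiv:1311.2891, 2013.
\bibitem{Ascensi} G.~Ascensi. On approximations by shifts of the Gaussian function. arXiv:0812.0476, 2008.
\bibitem{Biane} P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.}, 46, 1997.
\bibitem{DMPR} S.~Davies, A.~Mazumdar, S.~Pal, and C.~Rashtchian. Lower bounds on the total variation distance between mixtures of two Gaussians. arXiv:2109.01064, 2021.
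\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818, 2020.
\bibitem{EMM} T.~Erd\'elyi, C.~Musco, and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.
\bibitem{JPR} S.~Janson, J.~Peetre, and R.~Rochberg. Hankel forms and the Fock space. \emph{Rev. Mat. Iberoamericana}, 3, 1987.
\bibitem{JPW} Z.~Jia, Y.~Polyanskiy, and Y.~Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308, 2023.
\bibitem{JG} J.~Jung and C.~Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.
\bibitem{KMMP} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor, and S.~Pal. Algebraic and analytic approaches for parameter learning in mixture models. arXiv:2001.06776, 2020.
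\bibitem{MV} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. arXiv:1004.4223, 2010.
\bibitem{NLRH} H.~Nguyen, D.~Le, A.~Rinaldo, and N.~Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.
\bibitem{Rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10, 1959.
\bibitem{Zalik} R.~A. Zalik. On approximation by shifts and a theorem of Wiener. \emph{Trans. Amer. Math. Soc.}, 243, 1978.
\end{thebibliography}

\appendix

\section{Missing Proofs from Sections~\ref{sec:packets} and~\ref{sec:one}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
For $w\in\CC$, let $U(w)$ be the Gaussian with complex mean $T\gamma(w)$:
\[
U(w)(y)=(2\pi)^{-d/2}\exp\Big(-\frac12\sum_{l=1}^d\big(y_l-T\gamma_l(w)\big)^2\Big)
=e^{T^2|\im\gamma(w)|^2/2}\,W_{T\gamma(w)}(y).
\]
For each $y$, this is an entire function of $w$. For real $w$, it is the density $\varphi(y-T\gamma(w))$, and its derivative $U'(w)$ with respect to $w$ is real-valued. Each integral formula below is applied for fixed $y$ and then integrated over $y$.

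Let $K=e^{n/2}$. For $|w|\le10$, we have $\|U(w)\|_1\le e^{A^2T^2/2}\le K$. Cauchy's formula on circles of radius $1$ gives
\begin{equation}\label{eq:cauchy}
\|U'(w)\|_1\le K
\quad\text{and}\quad
\|U''(w)\|_1\le2K
\qquad\text{for }|w|\le9 .
\end{equation}

\paragraph{Step 1: interpolation at real points.} Let $s_m=m/n$ for $1\le m\le n$. Let $p_1,\dots,p_n$ be the Lagrange basis polynomials for these nodes, and let $\omega(w)=\prod_m(w-s_m)$. For $|w|\le3$, Hermite's remainder formula states that
\[
U'(w)-\sum_mp_m(w)U'(s_m)=\frac1{2\pi i}\oint_{|v|=9}\frac{\omega(w)}{\omega(v)}\,\frac{U'(v)}{v-w}\,dv .
\]
Here $|w-s_m|\le4$, $|v-s_m|\ge8$ and $|v-w|\ge6$. So the right side has $L^1$ norm at most $\frac96\,2^{-n}K\le\frac32$. In the same range of $w$,
\begin{equation}\label{eq:lebesgue}
\sum_m|p_m(w)|\le\sum_{m=1}^n\frac{(4n)^{n-1}}{(m-1)!\,(n-m)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n\le22^n .
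\end{equation}
Integrate the remainder formula along the segment from $0$ to $w_j$, which has length at most $3$. Since $\|U(0)\|_1=1$, we obtain
\begin{equation}\label{eq:interp}
\Big\|U(w_j)-\sum_m\Big(\int_0^{w_j}p_m\Big)U'(s_m)\Big\|_1\le1+\frac92\le6 .
\end{equation}

\paragraph{Step 2: summing the packets.} Multiply the function in Eq.~\eqref{eq:interp} by $\sigma_je^{-T^2|\im\gamma(w_j)|^2/2}$, a real number of modulus at most $e^{-T^2/2}$. Then sum over $j$ and take real parts. This produces real numbers $v_1,\dots,v_n$ with
\begin{equation}\label{eq:velocity}
\Big\|h-\sum_mv_mU'(s_m)\Big\|_1\le6T^2e^{-T^2/2}.
\end{equation}
By Eq.~\eqref{eq:lebesgue} and the inequality $Me^{-T^2/2}\le1$, they satisfy $\sum_m|v_m|\le3\cdot22^n$.

\paragraph{Step 3: moving the means.} Define
\[
D=\sum_{m=1}^n\big(U(s_m+\eps v_m)-U(s_m)\big).
\]
All the arguments of $U$ are real, so $D$ is an $n$-block. Since $\eps\le e^{-10n}$, we have $|\eps v_m|\le1$. Taylor's theorem and Eq.~\eqref{eq:cauchy} give
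\[
\Big\|\frac D\eps-\sum_mv_mU'(s_m)\Big\|_1\le\eps K\sum_mv_m^2\le9\cdot484^n\,e^{n/2-10n}\le e^{-n}\le T^2e^{-T^2/2}.
\]
Adding this to Eq.~\eqref{eq:velocity} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Let $\nu(x,r)$ be the number of indices $j$ with $|x-a_j|\le r$. For $\theta,r>0$, call the interval $[x-r,x+r]$ \emph{$\theta$-heavy} if $\nu(x,r)\ge\theta r^2$. Such intervals have radius at most $\sqrt{n/\theta}$.

By the Vitali covering lemma, there are pairwise disjoint $\theta$-heavy intervals, with centers $x_l$ and radii $r_l$, such that every $\theta$-heavy interval of radius $r$ meets one of them with $r_l\ge r/2$. Disjointness gives $\theta\sum_lr_l^2\le n$. Define
\[
b_\theta(x)=\sum_l2r_l\,\mathbf 1\{|x-x_l|\le3r_l\} .
\]
Then $\int b_\theta\le12n/\theta$, and $r\le b_\theta(x)$ whenever $[x-r,x+r]$ is $\theta$-heavy. Now set
\[
\theta_m=\frac{2^{-m/2}}{640}
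\qquad\text{and}\qquad
b=\sum_{m\ge0}2^{-m}b_{\theta_m}.
\]
We have $\int b\le12\cdot640\,n\sum_m2^{-m/2}=O(n)$.

Let $z=x+i\xi\in\Lambda$ and $r=\max(1,|\xi|)$. We claim that
\begin{equation}\label{eq:poisson}
\sum_j\frac1{(x-a_j)^2+r^2}>\frac1{40}.
\end{equation}
If $|\xi|\ge1$, this follows from the definition of $\Lambda$. If $|\xi|<1$ and some $|x-a_j|\le1$, then that term alone is at least $1/2$. In the remaining case, $(x-a_j)^2+1\le2|z-a_j|^2$ for every $j$, and the claim again follows from the definition of $\Lambda$.

Eq.~\eqref{eq:poisson} gives $r\le\sqrt{40n}$ at once. Next, group the means according to the least $m\ge0$ with $|x-a_j|\le2^mr$. Each term in group $m$ is at most $4/(2^mr)^2$, so
\[
\sum_{m\ge0}\frac{4\,\nu(x,2^mr)}{(2^mr)^2}>\frac1{40}>\sum_{m\ge0}4\theta_m .
\]
Hence $[x-2^mr,x+2^mr]$ is $\theta_m$-heavy for some $m$. For this $m$, we have $r\le2^{-m}b_{\theta_m}(x)\le b(x)$.
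\end{proof}

\end{document}
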